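# Polylogarithmic Regret for Contextual Multi-armed Bandits Driven by an Unknown Linear Gaussian System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a contextual bandit whose contexts and rewards are outputs of an unknown, marginally stable linear Gaussian system. Gornet, Hosseinzadeh and Sinopoli bound the $n$-round regret of their algorithm ARES by a term of order $\sqrt n$, up to logarithms, plus a truncation term. We give an algorithm whose regret against the true Kalman filter is at most $\mathrm{polylog}(n)\,(1+D_n)$, where $D_n$ is the largest difference between two predicted rewards. This holds for every system, with no genericity or separation assumption. For every stable system it gives regret $O(\log^7 n)$ without prior knowledge of the system. The same algorithm keeps a square-root worst-case bound. The main obstacle is an action that is optimal only where other actions tie. On a fixed system with such an action, we prove that the usual optimistic methods have regret $n^{1/3}/\mathrm{polylog}(n)$ or more.

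## I. Introduction

In a stochastic multi-armed bandit, a learner repeatedly picks an action and sees only the reward of that action. Its regret is the reward it gives up relative to a comparator that knows the environment. The standard way to keep regret small is optimism: add a confidence width to each estimated reward and play the largest sum [3].

Several recent works let the rewards follow a dynamical system. For linear Gaussian dynamics, the bounds in [2], [4], [5], [6] are stated against a comparator that sees the hidden state, and they are in general linear in the horizon. Square-root bounds are known for fully observed, mixing Markov contexts [7] and for stable latent dynamics driven by the actions [8].

For linear contextual bandits, optimism gives square-root regret [9]. Logarithmic or polylogarithmic regret is possible with independent contexts [10], [11], [12], and [13] extends this line to dependent data. The analyses in [10]–[12] assume that each action is either best by a fixed margin with positive probability, or worse by a fixed margin everywhere.

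Our starting point is the model of Gornet, Hosseinzadeh and Sinopoli [1], in which the context is a noisy partial measurement of the state. Their algorithm ARES regresses rewards on the last $s$ contexts and acts optimistically. Their main result [1, Theorem 2] is a regret bound of order
$$k\sqrt{(ms+1)n\log^3 n}+knc^s\sqrt{(ms+1)\log^3 n},$$
where $k$ is the number of actions, $m$ is the context dimension, and $c^s$ measures the memory of the Kalman filter beyond $s$ steps. No choice of $s$ brings this below $\sqrt n$.

The results of [10]–[12] do not apply to this model. Its contexts need not mix, and their assumption on the actions fails on an open set of systems (Remark 2). We make three contributions.

1. We replace $\sqrt n$ by a polylogarithm on every system allowed in [1], while keeping a square-root bound uniformly over systems (Theorem 2).
2. We show that logarithmic regret is unavoidable, and that polylogarithmic regret on one system can force square-root regret on nearby systems (Theorem 3).
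3. We show that the usual optimistic methods cannot achieve the first result (Corollary 2).

The new step is an exploration rule. An action borrows a lower confidence bound from the actions of which it is approximately a mixture. It is explored when the resulting gap is below its *squared* confidence width.

Other ingredients come from earlier work. The windowed regression is from [1], [2], and logarithmic windows for marginally stable systems appear in [14]. Interleaving copies of a learner is a device from delayed prediction [15]. Treating noise as a smoothing of the contexts follows [16]. Our fallback to optimism resembles Greedy-First [17] and the budgets of conservative bandits [18]. Bonuses quadratic in the width are used, for a different purpose, in [19]. Comparing one round's regret with its information is the idea behind [20].

Section II sets up the problem, and Section III represents the Kalman filter by a finite window. Section IV controls model error and introduces the exploration rule. Section V gives the algorithm with its upper and lower bounds. Section VI compares it with optimism, and Section VII concludes. Proofs of the lemmas and theorems are in the appendices.

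**Notation:** We write $[k]=\{1,\dots,k\}$, $\|x\|_V=\sqrt{x^\top Vx}$ and $u_+=\max\{u,0\}$. The closed Euclidean ball with center $y$ and radius $r$ is $\mathbb B(y,r)$. Ties in any maximization go to the smallest index.

## II. Problem Statement

The environment is
$$z_{t+1}=\Gamma z_t+\xi_t,\qquad \theta_t=C_\theta z_t+\phi_t,\qquad X_t=\langle c_{a_t},z_t\rangle+\eta_t, \tag{1}$$
with state $z_t\in\mathbb R^d$, context $\theta_t\in\mathbb R^m$ and action vectors $c_1,\dots,c_k\in\mathbb R^d$. The variables $z_0\sim\mathcal N(0,\Sigma_0)$, $\xi_t\sim\mathcal N(\mu,Q)$, $\phi_t\sim\mathcal N(0,R)$ and $\eta_t\sim\mathcal N(0,\sigma_\eta^2)$ are independent, and $R\succ0$.

In round $t\in[n]$ the learner has seen $\theta_0,\dots,\theta_{t-1}$ and its own past rewards. It picks $a_t\in[k]$ and then observes $X_t$ and $\theta_t$.

**Assumption 1.** The learner knows $k$, $m$ and $n$. The dimension $d$ and all parameters of (1) are unknown.

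**Assumption 2.** The spectral radius of $\Gamma$ is at most one, $(\Gamma,C_\theta)$ is observable, and $(\Gamma,Q^{1/2})$ is controllable.

Let $\hat z_t=\mathbb E[z_t\mid\theta_0,\dots,\theta_{t-1}]$ be the Kalman prediction. The *Oracle* knows the system and plays $\arg\max_a\langle c_a,\hat z_t\rangle$. The regret and the largest gap are
$$R_n=\sum_{t=1}^n\Big(\max_a\langle c_a,\hat z_t\rangle-\langle c_{a_t},\hat z_t\rangle\Big),\qquad D_n=\max_{t\le n}\max_{a,b}\langle c_a-c_b,\hat z_t\rangle. \tag{2}$$

**Remark 1.** In [1] the best action is defined as $\arg\max_a\langle c_a,z_t\rangle$. Regret against that action is in general linear for every policy; see [1, Theorem 4] and Section VI. The proof of [1, Theorem 2] treats the prediction residual of the best action as centered, which requires choosing that action without seeing $z_t$. We therefore read that theorem as a bound against the Oracle, which is also the baseline in the experiments of [1]. Corollary 1 translates our result back to the state-aware comparator.

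## III. Matrix Representation of the Oracle

Let $P_0=0,P_1,P_2,\dots$ be the iterates of the Riccati recursion
$$P_{j+1}=\Gamma(I-K_jC_\theta)P_j\Gamma^\top+Q,\qquad K_j=P_jC_\theta^\top(C_\theta P_jC_\theta^\top+R)^{-1}.$$
Under Assumption 2, $P_j\to P$, $K_j\to K$, and $A=\Gamma-\Gamma KC_\theta$ has spectral radius below one [22, Ch. 4]. Since $P-P_{j+1}=A(P-P_j)(\Gamma-\Gamma K_jC_\theta)^\top$, there are $\kappa\ge1$ and $\rho\in(0,1)$ with
$$\|A^j\|\le\kappa\rho^j,\qquad \operatorname{tr}(P-P_j)\le\kappa\rho^{2j}\qquad(j\ge0). \tag{3}$$

Let $\mathcal M(\kappa,\rho)$ be the class of systems that satisfy Assumption 2 and (3), and in which $d$, $\sigma_\eta$ and the norms of $\Gamma,C_\theta,Q,R,\Sigma_0,\mu,P,K,c_a$ are at most $\kappa$. Every system lies in some such class. A *class constant* depends only on $(\kappa,\rho)$. A *system constant* may depend on the whole system.

The algorithm has one integer parameter $\omega\ge1$. Neither kind of constant depends on $\omega$ or $n$. With $\ell=\lceil\log n\rceil$, set
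$$s=\omega\ell,\qquad p=ms+1,\qquad \beta=\omega\sqrt{p\ell},\qquad \tau=\frac1{\omega\sqrt\ell},$$
$$N=\omega^6p\ell^2,\qquad \bar J=m\omega^3\ell^2\sqrt{kn},\qquad H_n=km^2\omega^8\ell^6 .$$
In Sections III and IV and their proofs we assume $n\ge H_n$. Our regret bounds are trivial otherwise.

Stack the last $s$ contexts as $\Theta_t=(\theta_{t-1};\dots;\theta_{t-s})$, and put
$$M=[\,\Gamma K,\ A\Gamma K,\ \dots,\ A^{s-1}\Gamma K\,],\qquad \bar z=(I-A)^{-1}\mu .$$
For $\Theta\in\mathbb R^{ms}$, let $x(\Theta)=(\Theta;1)\in\mathbb R^p$ and define
$$f_a(\Theta)=\langle c_a,\bar z+M\Theta\rangle=\langle G_a,x(\Theta)\rangle,\qquad F=\max_af_a,\qquad \Delta_a=F-f_a .$$
The *slope* $g_a=M^\top c_a$ consists of the first $ms$ entries of $G_a$.

The errors $z_t-\hat z_t$ are correlated over time, so they are not martingale noise for a learner that reads its rewards. To handle this, let $\mathcal H_t$ be generated by $\theta_0,\dots,\theta_{t-1}$ together with all $z_j$ and $\eta_j$ for $j\le t-s$. Put $\tilde z_t=\mathbb E[z_t\mid\mathcal H_t]$.

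**Lemma 1.** *Let $\omega$ exceed a suitable class constant, and let $s\le t\le n$. Then $z_t-\tilde z_t$ is independent of $\mathcal H_t$ and has law $\mathcal N(0,P_s)$, with $P_s\preceq P$. Both $\tilde z_t$ and $\hat z_t$ are within $n^{-3}$ of $\bar z+M\Theta_t$ in $L^2$.*

**Remark 2.** Suppose $(\Gamma,\Gamma K)$ is controllable and $s\ge d$, so that $\bar z+M\Theta$ ranges over $\mathbb R^d$. If $c_a$ lies in the interior of the convex hull of the other action vectors, then $a$ is optimal exactly when $\bar z+M\Theta=0$. It is never strictly best, yet its gap is not bounded away from zero. These conditions survive small perturbations. They hold, for example, in every scalar system with $\Gamma\neq0$ and three distinct actions.

## IV. Controlling Model Error

We split rounds $s,\dots,n$ into $s$ *lanes* according to $t\bmod s$. Each lane has at most $n/s$ rounds and learns only from its own data. For each action it keeps
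$$V_a=I+\sum x(\Theta_j)x(\Theta_j)^\top,\qquad \hat G_a=V_a^{-1}\sum x(\Theta_j)X_j,$$
where the sums run over its earlier rounds with action $a$. Let $\hat g_a$ be the slope part of $\hat G_a$, and define
$$\hat f_a=\langle\hat G_a,x(\Theta)\rangle,\qquad w_a=\beta\|x(\Theta)\|_{V_a^{-1}},\qquad L_a=\hat f_a-w_a,\qquad U_a=\hat f_a+w_a .$$
Each lane begins with a *warm-up*, in which it plays every action $N$ times in a fixed order. The design then has three steps.

### A. STEP 1: Confidence bounds

Write $W_t=\min\{1,w_{a_t}(\Theta_t)\}$ and $\sigma_0^2=\lambda_{\min}(R)$.

**Lemma 2.** *Let $\omega$ exceed a suitable class constant. Suppose each action is a function of $\Theta_t$ and the earlier data of its lane. With probability at least $1-5n^{-3}$, the following hold in all lanes and rounds, for all actions.*

1. *$|\langle c_a,\hat z_t\rangle-f_a(\Theta_t)|\le\kappa/n$.*
2. *$|\hat f_a-f_a|\le w_a$ on all of $\mathbb R^{ms}$.*
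3. *The sum of $W_t^2$ over a lane is at most $\Psi=Ckm^2\omega^4\ell^4$, where $C\ge1$ is a class constant.*
4. *After the warm-up, both $\|\hat g_a-g_a\|$ and the Lipschitz constant of $w_a$ are at most $2\tau/(\sigma_0\omega)$.*

### B. STEP 2: Exploration by squared width

Call $\Theta$ a *probe point* if $\max_aw_a(\Theta)>\tau$, and *ordinary* otherwise. At a probe point, let $\pi(\Theta)$ be the action of largest width.

At an ordinary point, form the set of plausible actions
$$\mathcal I=\{a:\hat f_a\ge\max_b\hat f_b-3\tau\}.$$
For $a\in\mathcal I$, define the *borrowed bound*
$$\tilde L_a=\max\Big\{\sum_{b\in\mathcal I}\lambda_bL_b:\ \lambda\text{ a probability vector on }\mathcal I,\ \Big\|\sum_{b\in\mathcal I}\lambda_b\hat g_b-\hat g_a\Big\|\le\tau\Big\}. \tag{4}$$
An action $a\in\mathcal I$ is a *candidate* if
$$\max_bL_b-\tilde L_a\le w_a^2 . \tag{5}$$
The maximizer of $L_b$ lies in $\mathcal I$ and is a candidate. Let $\pi(\Theta)$ be the candidate of largest width.

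Informally, the square in (5) balances two costs. A play that costs $w^2$ is affordable, because the squared widths sum to at most $\Psi$. Now consider an action that is optimal only on a hyperplane. It is explored in about a fraction $w^2$ of the rounds, so $w^{-2}\approx tw^2$. It could still be best by $w$ on a strip of probability $w$. Overlooking this loses only $w^2\approx t^{-1/2}$ per round.

### C. STEP 3: The cost of one round

Let $W=\min\{1,w_\pi\}$. At ordinary points define the loss $r=\Delta_\pi$ and the *override* $o=\max_aU_a-U_\pi$. At probe points set $r=o=0$. The learner can compute $o$, which measures how far $\pi$ departs from optimism.

**Theorem 1.** *Fix a system and let $\omega$ exceed a suitable system constant. Fix lane statistics that satisfy parts 2 and 4 of Lemma 2. Let $\Theta$ be Gaussian with covariance $\sigma_0^2I$ and an arbitrary mean. Then, for a system constant $C$,*
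$$\mathbb Er\le C\ell^{1/2}\,\mathbb EW^2+\frac1n,\qquad \mathbb Eo\le\mathbb Er+C\ell^{1/4}\sqrt{\mathbb EW^2}+\frac kn .$$

Because the mean is arbitrary, the state need not be stationary or mixing.

## V. Bandit Strategy

Each lane follows $\pi$ and adds up its overrides. If the total passes $\bar J$, the lane reverts to optimism.

**Algorithm: Squared-Width Exploration (SWE)**

*Input:* $n$ and $\omega$. Play action 1 in rounds $t<s$. Give each lane an account $J=0$. In round $t\ge s$, use the lane of $t$ and the first case that applies.

1. During the warm-up, play the scheduled action.
2. If $\Theta_t$ is a probe point, play $\pi(\Theta_t)$.
3. If $J\le\bar J$, play $\pi(\Theta_t)$ and add $o(\Theta_t)$ to $J$.
4. Otherwise play $\arg\max_aU_a(\Theta_t)$.

Then update $V_{a_t}$ and $\hat G_{a_t}$ in that lane.

A round requires at most $k$ second-order cone programs (4), each with at most $k$ variables.

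**Theorem 2 (main result).** *Let $n\ge2$.*

*(a) For every system satisfying Assumption 2 there is a system constant $\omega_0$ such that, if $\omega\ge\omega_0$, then with probability at least $1-n^{-2}$,*
$$R_n\le km^2\omega^8\lceil\log n\rceil^6\,(1+4D_n).$$

*(b) There is a class constant $\omega_1$ such that, if $\omega\ge\omega_1$, then for every system in $\mathcal M(\kappa,\rho)$, with probability at least $1-n^{-2}$,*
$$R_n\le2m\omega^4\lceil\log n\rceil^3\sqrt{kn}+4km^2\omega^8\lceil\log n\rceil^6D_n .$$

The choice $\omega=\lceil\log\log n\rceil$ uses no knowledge of the system and meets both conditions for all large $n$.

When $\Gamma$ has eigenvalues on the unit circle, $D_n$ can grow polynomially with the state. In the explicit bound for ARES [1, Theorem 5], the size of the state multiplies $\sqrt n$. Here it multiplies only a polylogarithm.

**Corollary 1.** *Take $\omega=\lceil\log\log n\rceil$. Suppose that $\sup_t\mathbb E\langle c_a-c_b,z_t\rangle^2<\infty$ for all $a,b$. This holds for every stable system, and also when the marginal modes affect all actions equally. Then*
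$$\mathbb ER_n=O(\log^7n).$$
*Moreover, the state-aware regret $\mathbb E\sum_t(\max_a\langle c_a,z_t\rangle-X_t)$ of SWE exceeds that of the Oracle by at most $O(\log^7n)$.*

### A. How tight are these bounds?

For $|\epsilon|\le1$, let $\mathcal S_\epsilon$ be the stable system with $d=m=k=3$ and
$$\Gamma=e_2e_1^\top,\quad C_\theta=Q=R=\Sigma_0=I,\quad \mu=e_3,\quad \sigma_\eta=1,\quad (c_1,c_2,c_3)=(e_2,-e_2,\epsilon e_3).$$
All these systems lie in one class $\mathcal M(\kappa,\rho)$. The predicted rewards are $y_t$, $-y_t$ and $\epsilon$, where the variables $y_t=\langle e_1,\theta_{t-1}\rangle/2$ are independent $\mathcal N(0,1/2)$.

Past rewards carry no further information about $z_t$, so here the Oracle is the best of all policies. Write $\mathcal R(\epsilon)$ for the value of $\mathbb ER_n$ on $\mathcal S_\epsilon$.

**Theorem 3.** *The following hold for every policy and horizon.*

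*(a) If $\mathcal R(1)\le n^{3/4}$, then $\mathcal R(-1)\ge\frac1{16}\log n-C$ for an absolute constant $C$.*

*(b) If $1+\mathcal R(0)\le480^{-4/3}n^{1/3}$, then for some $\epsilon\in(0,n^{-1/4}]$,*
$$\mathcal R(\epsilon)\ge\frac1{1600}\sqrt{\frac n{1+\mathcal R(0)}} .$$

Thus, for stable systems, the dependence on $n$ in both parts of Theorem 2 is optimal up to polylogarithmic factors. Part (a) of Theorem 3 is the classical argument of [23].

## VI. Evaluation on a Three-Action System

We use $\mathcal S_0$ for two analytical comparisons.

First consider the comparator. In this system $A^2=0$, so a window of length two has no truncation error. The state-aware comparator earns $\mathbb E|\langle e_2,z_t\rangle|=2/\sqrt\pi$ per round. No policy earns more than $\mathbb E|y_t|=1/\sqrt\pi$. This confirms the claim in Remark 1.

Next consider optimism. Its usual analysis bounds each round's regret by twice a confidence width, and then bounds the sum of squared widths. Let $\varrho_t$ denote the $t$-th summand of $R_n$.

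**Corollary 2.** *Suppose a policy satisfies $\mathbb E\sum_t\varrho_t^2\le\Phi_n$ on every $\mathcal S_\epsilon$ with $0\le\epsilon\le1$, where $\Phi_n\ge1$. Then $1+\mathcal R(0)\ge\gamma\,n^{1/3}\Phi_n^{-4/3}$ for an absolute constant $\gamma>0$.*

*Proof.* We split rounds by the size of the gap, as in [24]. The three predicted rewards have distinct slopes in $y_t$, so $\mathbb P(0<\varrho_t\le u)\le Cu$. Hence $\mathcal R(\epsilon)\le Cnu^2+\Phi_n/u$. Taking $u=(\Phi_n/n)^{1/3}$ gives $\mathcal R(\epsilon)\le Cn^{1/3}\Phi_n^{2/3}$.

If the hypothesis of Theorem 3(b) fails, the claim is immediate. Otherwise its conclusion, combined with this upper bound, gives the claim. ∎

For example, SWE with case 3 removed is optimistic, and by Lemma 2 it has a polylogarithmic $\Phi_n$. Its regret on the fixed system $\mathcal S_0$ is therefore at least $n^{1/3}/\mathrm{polylog}(n)$, while that of SWE is $O(\log^7n)$. Optimism was already known to lose large constant factors in finite-armed linear bandits [21]. Here the loss is a power of $n$.

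## VII. Conclusion

For bandits generated by a linear Gaussian system, the factor $\sqrt n$ in the regret can be replaced by a polylogarithm on every system, while keeping the square-root worst-case rate.

Several limitations remain. The upper and lower bounds differ in the power of $\log n$. The threshold $\omega_0$ is not explicit, and with $\omega=\lceil\log\log n\rceil$ it may be reached only at very large horizons. We do not know whether the factor $D_n$ can be removed for fixed marginally stable systems. Finally, as in [1], the Oracle's filter uses the contexts only.

## Appendix A. Overview

Appendix B proves the two lemmas. Appendix C proves Theorem 1, Appendix D proves the upper bounds, and Appendix E proves the lower bounds. The letters $C$ and $\gamma$ denote large and small positive constants that may change from line to line. We use the following published results.

**(T1)** [9, Theorem 1]. Let $x_j\in\mathbb R^p$ be predictable, let $\varepsilon_j$ be adapted and conditionally $\sigma$-sub-Gaussian, and let $V_j=I+\sum_{i\le j}x_ix_i^\top$. With probability at least $1-\alpha$, for all $j$,
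$$\Big\|\sum_{i\le j}x_i\varepsilon_i\Big\|_{V_j^{-1}}^2\le\sigma^2\big(\log\det V_j+2\log(1/\alpha)\big).$$

**(T2)** [9, Lemma 11]. For any such vectors,
$$\sum_{j\le T}\min\{1,\|x_j\|^2_{V_{j-1}^{-1}}\}\le2\log\det V_T\le2p\log\big(1+T\max_j\|x_j\|^2\big).$$

**(T3)** [25, Theorem II.13]. An $i\times j$ standard Gaussian matrix with $i\ge j$ has least singular value at least $\sqrt i-\sqrt j-u$, with probability at least $1-e^{-u^2/2}$.

**(T4)** [26]. For a feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.

**(T5)** [3, Ch. 14]. For any event $E$, we have $|\mathbb P(E)-\mathbb P'(E)|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb P')/2}$ and $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.

After enlarging the probability space, we write $\phi_j=\sigma_0\zeta_j+\phi_j'$. Here $\zeta_j\sim\mathcal N(0,I)$ and $\phi_j'\sim\mathcal N(0,R-\sigma_0^2I)$ are independent.

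## Appendix B. Proofs of Lemmas 1 and 2

In this appendix $C$ is a class constant.

### B.1. Proof of Lemma 1

By the Markov property, $\tilde z_t$ is the output of the Kalman filter started at time $t-s$ from the known state $z_{t-s}$. Its error is therefore $\mathcal N(0,P_s)$ and independent of $\mathcal H_t$.

Compare it with the fixed-gain filter
$$z^\circ_{t-s}=z_{t-s},\qquad z^\circ_{j+1}=Az_j^\circ+\Gamma K\theta_j+\mu .$$
The error $z_t-z_t^\circ$ is centered, with covariance $\sum_{j<s}A^jQ'(A^j)^\top$, where $Q'=Q+\Gamma KRK^\top\Gamma^\top$. This covariance is at most $P$, because $P=APA^\top+Q'$.

Since $z_t^\circ$ is $\mathcal H_t$-measurable, orthogonality gives $P_s\preceq P$ and
$$\mathbb E\|\tilde z_t-z^\circ_t\|^2\le\operatorname{tr}(P-P_s)\le\kappa\rho^{2s}.$$
Also $z_t^\circ-\bar z-M\Theta_t=A^s(z_{t-s}-\bar z)$.

The Schur form of $\Gamma$ gives $\|\Gamma^j\|\le C(1+j)^d$, so $\mathbb E\|z_j\|^2\le n^C$ for $j\le n$. Since $\rho^s\le n^{-\omega\log(1/\rho)}$, the bound for $\tilde z_t$ follows for large $\omega$.

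Finally, $\hat z_t-\bar z-M\Theta_t$ is the conditional expectation of $\tilde z_t-\bar z-M\Theta_t$ given $\theta_0,\dots,\theta_{t-1}$. Jensen's inequality gives the bound for $\hat z_t$. ∎

### B.2. Proof of Lemma 2

*Part 1.* Apply Lemma 1, Markov's inequality and a union bound. Outside an event of probability $3n^{-3}$, both $\tilde z_t$ and $\hat z_t$ are within $1/n$ of $\bar z+M\Theta_t$, and $\|x(\Theta_t)\|\le n^C$, for all $s\le t\le n$. This proves part 1, and it also gives $\log\det V_a\le Cp\ell$.

*Part 2.* Along a lane, write
$$X_t=f_{a_t}(\Theta_t)+b_t+\varepsilon_t,\qquad \varepsilon_t=\langle c_{a_t},z_t-\tilde z_t\rangle+\eta_t .$$
On the event of part 1, $|b_t|\le\kappa/n$.

Both $a_t$ and $\Theta_t$ are $\mathcal H_t$-measurable. The noise $\varepsilon_t$ is $\mathcal H_{t+s}$-measurable. Given $\mathcal H_t$, it is a centered Gaussian with variance at most $C$. So (T1) applies to each lane and action, with regressors $x(\Theta_t)\mathbf 1\{a_t=a\}$ and $\alpha=n^{-3}/(ks)$.

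We have $\|G_a\|\le C$ and $\|\sum x(\Theta_t)b_t\|_{V_a^{-1}}\le(\sum b_t^2)^{1/2}\le\kappa$. Hence
$$\|\hat G_a-G_a\|_{V_a}\le C\sqrt{p\ell}\le\beta . \tag{6}$$
The Cauchy–Schwarz inequality gives part 2.

*Part 3.* Applying (T2) to each action gives $\sum W_t^2\le C\beta^2kp\ell$, which has the stated form.

*Part 4.* Fix a lane and an action. Their $N$ warm-up rounds are deterministic and have disjoint windows. Condition on the states and on all $\phi_j'$. The matrix whose rows are these windows is then $Y+\sigma_0Z$, with $Y$ fixed and $Z$ standard Gaussian.

Project onto the orthogonal complement of the columns of $Y$ and the all-ones vector. This complement has dimension at least $N-p$. By (T3), with probability at least $1-e^{-N/32}$,
$$\|(u;v)\|_{V_a}\ge\|(Y+\sigma_0Z)u+v\mathbf 1\|\ge\tfrac12\sigma_0\sqrt N\,\|u\|\qquad\text{for all }u\in\mathbb R^{ms},\ v\in\mathbb R. \tag{7}$$
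This persists as $V_a$ grows, and the total failure probability is $kse^{-N/32}\le n^{-3}$.

Now (6) and (7) give $\|\hat g_a-g_a\|\le2\beta/(\sigma_0\sqrt N)=2\tau/(\sigma_0\omega)$. By duality, (7) also gives $\|(u;0)\|_{V_a^{-1}}\le2\|u\|/(\sigma_0\sqrt N)$. This is the Lipschitz bound. ∎

## Appendix C. Proof of Theorem 1

In this appendix all constants are system constants, and $\omega$ is large in terms of them.

### C.1. Geometry of the optimal regions

Since $s\ge d$, the range of $M$ does not depend on $s$. Identify it with $\mathbb R^q$. On this range, the eigenvalues of $MM^\top$ lie between two positive constants, because $MM^\top$ increases with $s$ and converges.

Put $y=M\Theta$, and let $h_a$ be the projection of $c_a$ on the range. Then
$$f_a=\langle c_a,\bar z\rangle+\langle h_a,y\rangle,\qquad g_a=M^\top h_a .$$
As functions of $y$, the $f_a$ do not depend on $n$ or $\omega$. We give a zero-dimensional space volume one, which covers the degenerate cases below.

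Let $Z_a=\{y:\Delta_a(y)=0\}$, which is a polyhedron. If it is nonempty, let $E_a$ be its affine hull and $\nu_a$ its codimension. Call $a$ *regular* if $Z_a$ has nonempty interior. Call $b$ a *copy* of $a$ if $f_b\equiv f_a$.

The regions of the non-regular actions are nowhere dense. By continuity, $F$ is therefore the maximum of the regular $f_b$.

**Lemma 3.** *There are constants $\gamma_0,C_0>0$ with the following properties.*

- **(G1)** *If all actions in a set $S$ have $\Delta_a\le\gamma_0$ at a common point, then $\bigcap_{a\in S}Z_a\ne\emptyset$. If $Z_a\neq\emptyset$, then $\operatorname{dist}(y,Z_a)\le C_0\Delta_a(y)$ for all $y$.*
- **(G2)** *Suppose $\bigcap_{b\in S}Z_b\neq\emptyset$ and $a\in S$. If $\lambda$ is a probability vector on $S$ with $\|\sum_b\lambda_bh_b-h_a\|\le\gamma_0$, then $\sum_b\lambda_b\Delta_b\ge\Delta_a/2$ everywhere.*
- **(G3)** *If $Z_a\neq\emptyset$, then $f_a=\sum_{b\in S_a}\lambda_b^af_b$ for a probability vector $\lambda^a$ on a set $S_a$ of regular actions. Moreover, $\Delta_b\le C_0\Delta_a$ for $b\in S_a$.*
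- **(G4)** *If $y'\in Z_a$ and $0<\delta\le1$, then $Z_a\cap\mathbb B(y',C_0\delta)$ contains a ball of $E_a$ of radius $\gamma_0\delta$. If $a$ is regular, every non-copy $b$ has $\Delta_b\ge\gamma_0\delta$ on this ball.*

*Proof.* There are finitely many actions and sets of actions, so we may treat them one at a time.

(G1) The function $\max_{a\in S}\Delta_a$ is nonnegative and polyhedral, so it attains its minimum. That minimum is positive if the intersection is empty. The second claim is (T4).

(G2) Put $h=\sum_b\lambda_bh_b$. Describe the polytope $\operatorname{conv}\{h_b:b\in S\}$ by finitely many linear inequalities. Those that are tight at $h_a$ hold along the whole ray from $h_a$ through $h$. The others hold in a neighborhood of $h_a$. So for small $\gamma_0$, we have $2h-h_a=\sum_{b\in S}\lambda_b'h_b$ for a probability vector $\lambda'$.

All $f_b$ with $b\in S$ agree at one point. Hence
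$$\sum_b\lambda_bf_b=\tfrac12f_a+\tfrac12\sum_b\lambda'_bf_b\le\tfrac12f_a+\tfrac12F .$$

(G3) At a point of $Z_a$, the vector $h_a$ is a subgradient of $F$. It is therefore a convex combination of the slopes of the regular actions that are optimal there. The values also agree at that point, so the same combination gives $f_a$. Let $S_a$ be its support. Then $\Delta_a=\sum_b\lambda^a_b\Delta_b\ge\lambda_b^a\Delta_b$.

(G4) Write $Z_a$ as the sum of a bounded polytope and its recession cone, and decompose $y'=y_1+y_2$ accordingly. Fix a closed ball $B^*$ of $E_a$ in the relative interior of $Z_a$. By convexity, $Z_a$ contains
$$(1-\delta)y'+\delta(B^*+y_2)=y'+\delta(B^*-y_1).$$
This ball has the required size and position, because $y_1$ is bounded.

Suppose $a$ is regular and $b$ is not a copy of it. The affine function $f_a-f_b$ is nonnegative on $Z_a$ and not identically zero. It is therefore bounded below by a positive constant on $B^*$, and it does not decrease along $y_2$. The left side of the display gives the last claim. ∎

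We also need a fact about polynomials.

**(Q)** Let $B'\subseteq B''$ be balls of dimension at most $q$ whose radii have bounded ratio. A nonnegative polynomial $u$ of degree at most two satisfies $u\ge\gamma\sup_{B''}u$ on at least a fraction $\gamma$ of $B'$.

To see this, rescale $B'$ to the unit ball. Equivalence of norms on such polynomials shows that the mean of $u$ over $B'$ is at least $2\gamma\sup_{B''}u$. The claim follows because $u\le\sup_{B''}u$ on $B'$.

### C.2. Pointwise properties of the rule

Condition on the component of $\Theta$ in $\ker M$, which is independent of $y$. It suffices to prove the theorem conditionally, since Jensen's inequality then removes the conditioning.

All quantities are now functions of $y\sim\mathcal N(\bar y,\sigma_0^2MM^\top)$. Each $w_a^2$ is a polynomial of degree at most two, and each $w_a$ is $(C\tau/\omega)$-Lipschitz. Also $\|\hat g_a-g_a\|\le\tau/2$ and $f_a-2w_a\le L_a\le f_a$. At ordinary points,
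$$\{a:\Delta_a\le\tau\}\subseteq\mathcal I\subseteq\{a:\Delta_a\le5\tau\}. \tag{8}$$

**(P1)** *At an ordinary point $y\in Z_b$, we have $r\le4W^2$ or $r\le8w_b$.*

Let $a=\pi(y)$, and let $\lambda$ attain the maximum in (4). Then $\|\sum_j\lambda_jg_j-g_a\|\le2\tau$, so $\|\sum_j\lambda_jh_j-h_a\|\le C\tau\le\gamma_0$. By (8) and (G1), we may apply (G2) with $S=\mathcal I$. Together with (5), this gives
$$\tfrac12\Delta_a\le\sum_j\lambda_j\Delta_j\le F-\tilde L_a\le F-L_b+w_a^2\le2w_b+W^2 .$$
The claim follows.

**(P2)** *If $y\in Z_b$ and every non-copy of $b$ has gap above $5\tau$ at $y$, then $w_\pi\ge w_b$.*

This is clear at a probe point. At an ordinary point, (8) shows that $\mathcal I$ consists exactly of the copies of $b$. So the maximizer of $L$ is a copy of $b$, and the point mass on it is feasible in (4) for $b$. Thus $b$ is a candidate.

**(P3)** *If $Z_a\ne\emptyset$ and $\Delta_a+2\max_{b\in S_a}w_b\le w_a^2$ at $y$, then $w_\pi\ge w_a$.*

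Again only ordinary points need proof. There $\Delta_a\le\tau^2$, so (G3) and (8) place $a$ and $S_a$ in $\mathcal I$. The vector $\lambda^a$ is feasible in (4), so $\tilde L_a\ge f_a-2\max_{b\in S_a}w_b$. Since $\max_bL_b\le F$, condition (5) holds for $a$.

### C.3. Local estimates

Let $\psi_a=(2w_a-\Delta_a)_+$ at ordinary points, and $\psi_a=0$ elsewhere. Since $U_a\le F+2w_a-\Delta_a$ and $U_\pi\ge F-\Delta_\pi$,
$$o\le r+\sum_a\psi_a. \tag{9}$$
If $Z_a=\emptyset$, then $\psi_a\equiv0$ by (G1).

Put $\delta=\ell^{-1/2}=\omega\tau$. For a center $y_0$, let $B=\mathbb B(y_0,\delta)$ and $B^+=\mathbb B(y_0,(C_0+3)\delta)$. Define
$$\mathcal A(u)=\delta^{-q}\int_Bu\,dy,\qquad \mathcal W=\delta^{-q}\int_{B^+}W^2\,dy .$$
We claim that
$$\mathcal A(r)\le C\mathcal W/\delta, \tag{10}$$
and that, whenever $Z_a\ne\emptyset$,
$$\mathcal A(\psi_a)\le C\delta^{-(\nu_a+1)/2}\sqrt{\mathcal W}\;\mathbf 1\{\operatorname{dist}(y_0,E_a)\le2\delta\}. \tag{11}$$

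Both left sides vanish unless $B$ contains an ordinary point, so assume that it does. By the Lipschitz bound, all widths are then at most $2\tau$ on $B^+$. In particular, $W=w_\pi$ there.

*Widths of regular actions.* Let $b$ be regular, and suppose $Z_b$ meets $\mathbb B(y_0,2\delta)$. Since $\gamma_0\delta>5\tau$, (G4) and (P2) give a ball of radius $\gamma_0\delta$ in $B^+$ on which $W\ge w_b$. By (Q),
$$\sup_{B^+}w_b^2\le C\mathcal W. \tag{12}$$

*Proof of (10).* By (P1),
$$r\le4W^2+\sum_{b\text{ regular}}\sum_a\Delta_a\,\mathbf 1\{y\in Z_b,\ \Delta_a\le8w_b\}.$$
Fix $a$ and $b$ with $Z_b$ meeting $B$, and put $u=8\sup_Bw_b\le16\tau$. On $Z_b$ we have $\Delta_a=f_b-f_a$.

If $h_a=h_b$, this difference is a constant. It is either zero or larger than $16\tau$, so the term vanishes. Otherwise $\{0\le f_b-f_a\le u\}$ is a slab that meets $B$ in volume at most $Cu\delta^{q-1}$. The term then contributes at most $Cu^2/\delta$, and (12) gives (10).

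*Proof of (11).* Write $\nu=\nu_a$. We may assume that $\psi_a(y)>0$ for some $y\in B$. For any such $y$, we have $\Delta_a(y)<2w_a(y)\le2\tau$. By (G1), the nearest point $y'\in Z_a$ satisfies
$$\|y-y'\|\le2C_0w_a(y)\le\delta .$$
In particular, the indicator in (11) equals one.

Let $v=\sup_{E_a\cap B^+}w_a$, so that $v\le2\tau\le\delta$. The Lipschitz bound gives $w_a(y)\le v+w_a(y)/2$, hence $w_a(y)\le2v$. So on $B$, the function $\psi_a$ is at most $4v$ and vanishes farther than $4C_0v$ from $E_a$. Therefore
$$\mathcal A(\psi_a)\le Cv\,(v/\delta)^{\nu}. \tag{13}$$
If $\nu=0$, then (12) completes the proof. Assume $\nu\ge1$.

By (G4) and (Q), there is a set $E'\subseteq Z_a\cap\mathbb B(y_0,(C_0+2)\delta)$ of $(q-\nu)$-dimensional volume at least $\gamma_1\delta^{q-\nu}$ on which $w_a\ge\gamma_1v$. Let $\mathcal T$ be the set of points $y''+u$ with $y''\in E'$, $u$ normal to $E_a$, and $\|u\|\le\gamma_2v^2$. For a small constant $\gamma_2$, we have $\mathcal T\subseteq B^+$, and on $\mathcal T$
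$$w_a\ge\gamma_1v/2,\qquad \Delta_a\le\gamma_1^2v^2/8 .$$
Every $b\in S_a$ is regular and has $Z_b\supseteq Z_a$. So (12) gives $2\max_{b\in S_a}w_b\le C_1\sqrt{\mathcal W}$ on $B^+$. There are two cases.

- If $C_1\sqrt{\mathcal W}>\gamma_1^2v^2/8$, then (13) gives $\mathcal A(\psi_a)\le Cv^2/\delta\le C\sqrt{\mathcal W}/\delta$.
- Otherwise (P3) applies throughout $\mathcal T$, so $\mathcal W\ge\gamma v^2(v^2/\delta)^\nu$. Then (13) gives $\mathcal A(\psi_a)\le C\delta^{-\nu/2}\sqrt{\mathcal W}$.

Since $\nu\ge1$ and $\delta\le1$, each case implies (11).

### C.4. Gaussian averages

Let $\varphi$ be the density of $y$. Choose $C_2$ so that $\mathcal Y=\mathbb B(\bar y,C_2\sqrt\ell)$ has probability at least $1-1/n$. Let $\mathcal Y'$ be the $\delta$-neighborhood of $\mathcal Y$.

For $y_0\in\mathcal Y'$, we have $\|\nabla\log\varphi\|\le C\sqrt\ell=C/\delta$ on $B^+$. So $\varphi$ varies by at most a constant factor on $B^+$. By Fubini's theorem, for any function $0\le u\le1$,
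$$\mathbb Eu\le\frac1n+C\int_{\mathcal Y'}\mathcal A(u)\,\varphi(y_0)\,dy_0,\qquad \int_{\mathcal Y'}\mathcal W\,\varphi(y_0)\,dy_0\le C\,\mathbb EW^2 .$$
Since $r\le5\tau\le1$, combining this with (10) proves the first inequality of the theorem.

The component of $y$ normal to $E_a$ has a bounded density, whatever its mean. Hence $\mathbb P(\operatorname{dist}(y,E_a)\le2\delta)\le C\delta^{\nu_a}$. By (11) and the Cauchy–Schwarz inequality,
$$\mathbb E\psi_a\le\frac1n+C\delta^{-(\nu_a+1)/2}\,\delta^{\nu_a/2}\sqrt{\mathbb EW^2}=\frac1n+C\ell^{1/4}\sqrt{\mathbb EW^2}.$$
Now (9) gives the second inequality. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

If $n<H_n$, then $R_n\le nD_n\le H_nD_n$, and both bounds hold. Assume $n\ge H_n$, and work on the event of Lemma 2.

Every probe round has $W_t\ge\tau$. For $\omega$ above a class constant, the number of initial, warm-up and probe rounds is therefore at most
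$$s+skN+s\Psi/\tau^2\le4H_n .$$
These rounds cost at most $4H_nD_n$ in total. The remaining rounds are ordinary. By part 1 of Lemma 2, they cost at most $2\kappa+\sum\Delta_{a_t}(\Theta_t)$.

### D.1. Part (b)

In an ordinary round, part 2 of Lemma 2 gives
$$\Delta_{a_t}\le\big(\max_aU_a-U_{a_t}\big)+2W_t .$$
The bracket is zero in case 4 of the algorithm. In case 3 it is added to $J$, and it is at most $4\tau\le1$ because $a_t\in\mathcal I$. So the brackets sum to at most $\bar J+1$ in each lane.

By the Cauchy–Schwarz inequality, $\sum W_t\le\sqrt{\Psi n/s}$ in each lane. The parameters satisfy
$$\ell^{1/4}\sqrt{\Psi n/s}\le C\bar J/\omega \tag{14}$$
for a class constant $C$. The ordinary rounds therefore cost at most
$$2\kappa+s\big(\bar J+1+C\bar J/\omega\big)\le2s\bar J=2m\omega^4\ell^3\sqrt{kn}.$$
This proves part (b). ∎

### D.2. Part (a)

Fix a lane. Let $\mathcal G_t$ be generated by all states, all $\phi_j'$, all $\eta_j$, and the $\zeta_j$ with $j<t-s$. The lane's statistics and account before round $t$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the window $\Theta_t$ is Gaussian with covariance $\sigma_0^2I$. It is also $\mathcal G_{t+s}$-measurable. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$.

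Let $\chi_t$ indicate that, before round $t$, the warm-up is over, the statistics satisfy parts 2 and 4 of Lemma 2, and $J\le\bar J$. This indicator is $\mathcal G_t$-measurable. When $\chi_t=1$, the lane plays $\pi(\Theta_t)$, and Theorem 1 applies under $\mathbb E_t$. Put $r_t=r(\Theta_t)$ and $o_t=o(\Theta_t)$.

For $Y\in[0,1]$, convexity gives $\mathbb Ee^{Y}\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Apply Markov's inequality to the resulting supermartingales. For an adapted sequence $Y_t\in[0,1]$, each of the following holds with probability at least $1-n^{-4}$:
$$\sum Y_t\le2\sum\mathbb E_tY_t+4\ell,\qquad \sum\mathbb E_tY_t\le2\sum Y_t+8\ell .$$
In every lane, use the first for $\chi_tr_t$ and $\chi_to_t$, and the second for $\chi_tW_t^2$. Together with Lemma 2, the total failure probability is at most $5n^{-3}+3sn^{-4}\le n^{-2}$.

Outside this event, $\sum\chi_t\mathbb E_tW_t^2\le2\Psi+8\ell$. Theorem 1 and the Cauchy–Schwarz inequality then give, with system constants,
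$$\sum\chi_tr_t\le C\sqrt\ell\,\Psi,\qquad \sum\chi_to_t\le C\sqrt\ell\,\Psi+C\ell^{1/4}\sqrt{\Psi n/s}.$$

Since $s\sqrt\ell\,\Psi\le H_n\le n$, we have $\sqrt\ell\,\Psi\le\ell^{1/4}\sqrt{\Psi n/s}$. By (14), it follows that $\sum\chi_to_t\le C\bar J/\omega\le\bar J$.

On the event of Lemma 2, this sum is the final value of the account. So case 4 never occurs, and $\chi_t=1$ in every round after the warm-up. The ordinary rounds of all lanes then cost at most
$$2\kappa+Cs\sqrt\ell\,\Psi\le H_n .$$
This proves part (a). ∎

### D.3. Proof of Corollary 1

For large $n$, we have $\omega\ge\omega_0$ and $n\ge H_n$. The variables $\langle c_a-c_b,\hat z_t\rangle$ are Gaussian with bounded second moments, so $\mathbb ED_n^2=O(\ell)$.

On the failure event, use $R_n\le nD_n$ and the Cauchy–Schwarz inequality. This gives
$$\mathbb ER_n\le H_n(1+4\,\mathbb ED_n)+\sqrt{\mathbb ED_n^2}=O(\omega^8\ell^{13/2})=O(\log^7n).$$

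For $t\ge s$, the action $a_t$ is $\mathcal H_t$-measurable, so $\mathbb EX_t=\mathbb E\langle c_{a_t},\tilde z_t\rangle$. By Lemma 1, this is within $2\kappa n^{-3}$ of $\mathbb E\langle c_{a_t},\hat z_t\rangle$. For $t<s$, the action is fixed and $\mathbb EX_t=\mathbb E\langle c_{a_t},\hat z_t\rangle$.

The Oracle's expected reward in round $t$ is $\mathbb E\max_a\langle c_a,\hat z_t\rangle$. So the two state-aware regrets differ by $\mathbb ER_n+o(1)$. ∎

## Appendix E. Proof of Theorem 3

Let $\mathbb P_\epsilon$ be the law of the interaction on $\mathcal S_\epsilon$, and let $N_3$ count the plays of action 3.

Append $z_t$ to the record after round $t$, which can only increase divergences. Given $z_t$ and $a_t=3$, the reward is $\mathcal N(\epsilon\langle e_3,z_t\rangle,1)$. No other conditional law depends on $\epsilon$. The variable $\langle e_3,z_t\rangle$ is independent of $a_t$ and has second moment 2. By the chain rule,
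$$\mathrm{KL}(\mathbb P_\epsilon\|\mathbb P_{\epsilon'})\le(\epsilon-\epsilon')^2\,\mathbb E_\epsilon N_3 . \tag{15}$$

*Part (a).* On $\mathcal S_{-1}$, each play of action 3 costs at least one. Hence $\mathbb E_{-1}N_3\le\mathcal R(-1)$.

Since $\mathbb P(|y_t|\le1/2)>0.52$, at least $n/2$ rounds have $|y_t|\le1/2$, except with probability $e^{-\gamma n}$. In that case, on $\mathcal S_1$, the event $N_3<n/4$ forces $R_n\ge n/8$. Apply (T5) to the event $\{N_3\ge n/4\}$, and use (15) and Markov's inequality:
$$\frac{4\mathcal R(-1)}n+\frac{8\mathcal R(1)}n+e^{-\gamma n}\ge\frac12e^{-4\mathcal R(-1)} .$$
If $\mathcal R(-1)>\log n$, there is nothing to prove. Otherwise the left side is at most $Cn^{-1/4}$, and the claim follows by taking logarithms.

*Part (b).* Put $\Lambda=\sqrt{n(1+\mathcal R(0))}$. On $\mathcal S_0$, action 3 costs $|y_t|$, and the density of $y_t$ is at most $1/\sqrt\pi$. Split the plays of action 3 according to whether $|y_t|\le\Lambda/n$. This gives
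$$\mathbb E_0N_3\le\frac{2\Lambda}{\sqrt\pi}+\frac{n\mathcal R(0)}\Lambda\le3\Lambda .$$

Take $\epsilon=1/(5\sqrt\Lambda)$. By (15) and (T5), the laws $\mathbb P_0$ and $\mathbb P_\epsilon$ differ by less than $1/4$ on every event. Markov's inequality gives $\mathbb P_0(N_3>12\Lambda)\le1/4$. Hence $\mathbb P_\epsilon(N_3\le12\Lambda)\ge1/2$.

The hypothesis on $\mathcal R(0)$ is equivalent to $12\Lambda\le n\epsilon/8$. In particular, $n\epsilon\ge96$.

The number of rounds with $|y_t|\le\epsilon/2$ is binomial with mean at least $n\epsilon/2$. By Chebyshev's inequality, it is at least $n\epsilon/4$ with probability at least $3/4$.

So with $\mathbb P_\epsilon$-probability at least $1/4$, the policy misses action 3 in at least $n\epsilon/8$ of these rounds. Each miss costs at least $\epsilon/2$. Therefore
$$\mathcal R(\epsilon)\ge\frac{n\epsilon^2}{64}=\frac n{1600\,\Lambda},$$
which is the claim. ∎
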